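# Design-based inference after matching: Estimating the propensity score can restore coverage that the true score loses

Claude

*Autonomous unpublished manuscript*

## Abstract

Intervals after propensity score matching are often motivated by reassigning treatment among fixed units. Yet each reassignment changes the fitted score and the matches. Do intervals that ignore this still cover? Would it help to know the score? We answer these questions for finite populations drawn independently from a distribution with bounded variables, strict overlap, Lipschitz and nondegeneracy conditions, and at least two continuous covariates.

Consider any finite-precision algorithm that turns fitted scores and treatments into moderate weights that closely balance the score. We show that the randomization distribution of its estimate is asymptotically that of a smooth weighted estimator plus Gaussian noise. The algorithm need not be continuous, and the score model need not be correct. If the model is correct, the variance is nondegenerate, and the dispersion of the weights is asymptotically nonrandom, residualized intervals have asymptotically valid design-based coverage in all but a vanishing fraction of populations. This includes nearest neighbor matching.

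With the true score the conclusion fails. When the treated outcome has noise of its own, single nearest neighbor matching has coverage arbitrarily close to zero in a nonvanishing fraction of populations.

## 1 Introduction

Propensity score matching is commonly described as reconstructing an experiment: the units and their potential outcomes are fixed, and treatment could have fallen differently. Taken literally, this requires repeating the whole analysis under each possible assignment, including fitting the score and choosing the matches.

Hartman, Hazlett and Sadeghpour (2025) propose a simple interval for weighted comparisons, built from the residuals of a weighted Lin (2013) regression. They recommend it under design-based, model-based and superpopulation resampling, and for matching weights among others. Their design-based derivation, however, needs weights that approach inverse assignment probabilities. With a fixed number of matches the weights do not, so for matching the design-based recommendation rests on simulation.

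Is it correct? Under the conditions of Section 2, which include two continuous covariates, the answer depends on whether the score is estimated.

- **With a fitted score**, we derive the asymptotic randomization distribution for every finite-precision algorithm whose weights are moderate and closely balance the score, even if the score model is wrong (Theorem 1).
- **If the model is also correct**, the variance is nondegenerate and the weights have stable dispersion, residualized intervals are asymptotically valid in all but a vanishing fraction of finite populations (Theorem 2). No outcome model is assumed. The effect on the treated uses a modified variance formula.
- **With the true score**, the same interval after single nearest neighbor matching fails in a nonvanishing fraction of populations, provided the treated outcome has noise not explained by the covariates and the control outcome (Theorem 3).

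The reason is as follows. On a fixed score, some units sit where they are often chosen as matches and others where they seldom are. Reassigning treatment does not move them, so their outcomes create a bias of the same order as the standard error. Refitting moves the scores by order $n^{-1/2}$, while neighboring scores are only order $n^{-1}$ apart. With two continuous covariates, this reshuffles the neighbors. Uncertainty in the fitted score thus averages away a bias that would otherwise remain.

It is well known that estimating the score can reduce variance (Rosenbaum, 1987; Rubin and Thomas, 1996). The effect here concerns validity. The closest limit theory is that of Abadie and Imbens (2016), who treat nearest neighbor matching under superpopulation sampling, with a correct model and coefficients rounded to a grid of order $n^{-1/2}$. He and Han (2023) allow a growing number of matches, and Kormos, van der Pas and van der Vaart (2023) treat caliper matching with sample splitting.

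Randomization inference usually holds the matched sets fixed (Rosenbaum, 2002). Pashley, Basse and Miratrix (2021) and Pimentel and Huang (2023) point out that the sets themselves depend on the assignment. Pimentel and Yu (2024) address this for sharp nulls by conditioning on the realized pair match. Related work studies inexact matching (Guo and Rothenhäusler, 2023; Jin, 2026) and propagates uncertainty about the score into design-based procedures (Heng, Shen and Guo, 2026). To our knowledge, no earlier result gives the randomization distribution when both the score and the matches are recomputed.

## 2 Background

### 2.1 Notation and assumptions

A unit has covariates $X=(1,V,U)\in\mathbb R^d$, with $d$ fixed and $V\in\mathbb R^2$. The block $U$ may be discrete, continuous or absent. Potential outcomes are $Y(z)=y_z(X,\xi)$, where $\xi$ is independent of $X$. Given $(X,\xi)$, treatment $Z$ is Bernoulli with probability $e(X)$, and $Y=Y(Z)$. The $n$ units are independent and identically distributed.

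**Assumption 1 (Population).** $X$ is bounded, and there are constants $c,C>0$ such that the following hold. Parts (b) and (c) are required on a neighborhood of the support of $X$.

(a) Given $U=u$, $V$ has a density $f(v\mid u)\le C$ that is $C$-Lipschitz on a convex set and zero outside it.

(b) The function $e$ is Lipschitz, with $c\le e\le1-c$.

(c) Each $y_z$ is bounded, and $E|y_z(x,\xi)-y_z(x',\xi)|\le C|x-x'|$.

Part (c) allows binary outcomes with Lipschitz success probabilities. We work with the score on its index scale, $S_\beta=\beta^\top X$.

**Assumption 2 (Fitted score).** The estimate $\hat\beta$ maximizes $\sum_i\ell(\beta^\top X_i,Z_i)$, where $\ell(\cdot,z)$ is three times continuously differentiable. Its derivative $r(s,z)$ satisfies $\dot r:=\partial_s r<0$ and $r(s,1)>r(s,0)$. The matrix $E[XX^\top]$ is nonsingular. The population criterion has a maximizer $\beta^*$ whose $V$-block $\beta^*_V$ is nonzero.

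Logit and probit likelihoods have these properties. The model need not be correct. Write $S^*=S_{\beta^*}$, $\hat s_i=\hat\beta^\top X_i$, and $p_z(\beta,s)=P(Z=z\mid S_\beta=s)$. Let $m_z(\beta,s)$ and $\sigma_z^2(\beta,s)$ be the mean and variance of $Y$ given $S_\beta=s$ and $Z=z$.

**Assumption 3 (Conditioning on the score).** For $\beta$ near $\beta^*$, the functions $p_z\in[c,1-c]$ and the first and second moments of $(X,Y)$ given $(S_\beta=s,Z=z)$ have bounded versions that are Lipschitz in $(\beta,s)$. Also, $E\operatorname{Var}(a^\top X\mid S^*,Z)>0$ unless $a^\top X$ is an affine function of $S^*$.

The first part is akin to the smoothness conditions of Abadie and Imbens (2016). Given Assumption 1(b,c), both parts hold, for example, if $U$ is absent, $V$ is uniform on $[0,1]^2$, and both entries of $\beta^*_V$ are nonzero.

### 2.2 Weighting methods

Set $t_i=1$ for the average treatment effect (ATE) and $t_i=Z_i$ for the effect on the treated (ATT). Let $T=\sum_it_i$.

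**Score-based rules.** A rule receives the pairs $(\hat s_i,Z_i)$ sorted by score, together with an independent random seed. It returns a weight for each position, and $w_i$ is the weight that unit $i$ receives. For the ATT, treated units receive weight one. Define the cumulative imbalance
$$D_z(s)=\sum_{i:\hat s_i\le s}\big(1\{Z_i=z\}w_i-t_i\big).$$
We use three conditions.

**(W1) Moderate weights and close balance.** For some $\kappa\in(0,1/2)$ and nonrandom $L_n=n^{o(1)}$, with probability tending to one,
$$\max_i|w_i|\le L_n,\qquad \int_{\mathbb R}|D_z(s)|\,ds\le n^{1/2-\kappa}\quad(z=0,1).$$

**(W2) Finite precision.** For some fixed $B$, the rule uses the numerical scores only through the signs of at most $n^B$ prespecified affine forms, each involving at most four of the sorted scores.

**(W3) Stable dispersion.** For each $z$ and bounded Lipschitz $g$, the average $n^{-1}\sum_{Z_i=z}w_i^2g(\hat s_i)$ differs from a nonrandom sequence by $o_P(1)$.

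Condition (W1) makes the weights sum to $T$ in each arm. For matching, its integral is at most the total matching discrepancy. Condition (W2) permits exact comparisons of distances. It also permits any computation whatever on scores rounded to $O(\log n)$ digits.

**Matching.** Standard procedures satisfy these conditions.

**Proposition 1.** *Under Assumptions 1–3, conditions (W1)–(W3) hold for:*

*(a) nearest neighbor matching on $\hat s_i$ with replacement and a fixed number $M$ of matches, for the ATE or ATT;*

*(b) greedy pair matching on $\hat s_i$ without replacement for the ATT, in score order or random order, if $\sup_x e(x)<1/2$;*

*(c) pair matching for the ATT that minimizes total absolute distance between scores rounded to a grid of mesh $n^{-B}$, $B\ge3$, if $\sup_x e(x)<1/2$ and ties between solutions are broken by position or by the seed.*

The restriction in (b) and (c) prevents the supply of close controls from running out (Sävje, 2022).

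**Effect estimators.** The weighted difference in means is
$$\hat\tau_{wDIM}=T^{-1}\sum_i(2Z_i-1)w_iY_i.$$
Let $\hat B_z$ be the weighted least squares coefficient of $Y$ on $X$ in arm $z$, with residuals $\hat\epsilon_i$. The residualized estimator is
$$\hat\tau=\bar X_t^\top(\hat B_1-\hat B_0),\qquad \bar X_t=T^{-1}\sum_it_iX_i .$$
It is the treatment coefficient in the weighted, centered and fully interacted regression.

## 3 Resampling framework: What is held fixed?

We use the design-based framework of Hartman et al. (2025). The finite population
$$\mathcal S=\{(X_i,Y_i(0),Y_i(1))\}_{i=1}^n$$
is drawn once and then held fixed. Each repetition draws new treatments and a new seed, refits $\hat\beta$, and reruns the rule. The randomization distribution is $P(\,\cdot\mid\mathcal S)$.

**Estimands.** The target is
$$\tau_S=T^{-1}\sum_it_i\{Y_i(1)-Y_i(0)\}.$$
This is either the sample average effect or the average effect among the units actually treated.

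**Coverage.** An interval is *design-valid* at level $1-\alpha$ if
$$P(\tau_S\in\text{interval}\mid\mathcal S)\ge1-\alpha-o_P(1).$$
Thus the fraction of populations with any fixed amount of undercoverage tends to zero. A superpopulation limit theorem does not imply this, because it lets overcoverage in some populations offset undercoverage in others.

## 4 Quantifying design-based uncertainty

### 4.1 The randomization distribution with a fitted score

The smooth weights that balance the index are
$$\omega_z(\beta,s)=E[t\mid S_\beta=s]/p_z(\beta,s).$$
With $\omega_z$ and $m_z$ evaluated at $(\beta,\beta^\top X)$, put
$$\chi_\beta(X,Z,\xi)=\sum_{z=0}^1(2z-1)\big(1\{Z=z\}\omega_z-t\big)\big(Y(z)-m_z\big).$$
Define
$$\Delta=\frac{T}{\sqrt n}(\hat\tau_{wDIM}-\tau_S),\qquad 
\Delta^0=\frac1{\sqrt n}\sum_i\chi_{\hat\beta}(X_i,Z_i,\xi_i),$$
$$\nu^2=\frac1n\sum_i\big(w_i-\omega_{Z_i}(\hat\beta,\hat s_i)\big)^2\sigma^2_{Z_i}(\hat\beta,\hat s_i).$$
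Here $\Delta^0$ is the scaled error of an infeasible augmented weighting estimator that adjusts for the fitted index alone. It does not involve the rule.

**Theorem 1.** *Suppose Assumptions 1–3, (W1) and (W2) hold. For every bounded real sequence $\lambda=\lambda_n$,*
$$E\big[e^{\mathrm i\lambda\Delta}\mid\mathcal S\big]-E\big[e^{\mathrm i\lambda\Delta^0-\lambda^2\nu^2/2}\mid\mathcal S\big]\to0\quad\text{in probability.}$$

The second term is the characteristic function of $\Delta^0+\nu\mathcal N$, where $\mathcal N$ is standard normal and independent of everything else. The whole effect of the algorithm is therefore summarized by $\nu$, however discontinuously its weights respond to the scores.

The proof compares two independent assignments in the same population. They give slightly different indices. With two continuous covariates, a unit can be moved so that its first score changes and its second does not. This lets us permute the first scores among nearby units while leaving the second analysis essentially intact. The main difficulty is to show that the permutation remains nearly uniform after conditioning on both fitted coefficient vectors.

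### 4.2 Coverage of residualized intervals

Consider the interval
$$\hat\tau\pm z_{1-\alpha/2}\frac{\sqrt{n\hat{\mathbb V}}}{T},\qquad 
\hat{\mathbb V}=\begin{cases}n^{-1}\sum_iw_i^2\hat\epsilon_i^2&\text{(ATE)},\\[2pt] n^{-1}\sum_{Z_i=0}(w_i+w_i^2)\hat\epsilon_i^2&\text{(ATT)}.\end{cases}\tag{1}$$
For the ATE this is the residualized formula of Hartman et al. (2025), which they show is asymptotically equivalent to HC0. For the ATT, only control outcomes are missing from the target, so weighted control residuals replace the treated residuals. Sekhon and Shem-Tov (2021) discuss the analogous point in experiments.

Let $B_z=E[tXX^\top]^{-1}E[tXY(z)]$ and $\epsilon(z)=Y(z)-B_z^\top X$. Put $\tilde\epsilon(z)=\epsilon(z)-E[\epsilon(z)\mid S^*]$. Writing $e=e(X)$, define
$$a=\frac{\tilde\epsilon(1)}e+\frac{\tilde\epsilon(0)}{1-e}\ \ \text{(ATE)},\qquad a=\frac{\tilde\epsilon(0)}{1-e}\ \ \text{(ATT)},$$
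$$\sigma_*^2=\min_{k\in\mathbb R^d}E\big[\{(Z-e)a-r(S^*,Z)k^\top X\}^2\big].$$
We call the score model *correct* if $\ell(s,z)=z\log F(s)+(1-z)\log(1-F(s))$ and $e(X)=F(S^*)$.

**Theorem 2.** *Suppose Assumptions 1–3 and (W1)–(W3) hold, the score model is correct, and $\sigma_*^2>0$. There is a nonrandom sequence $\mathbb V_n\ge\sigma_*^2$ such that*
$$\sup_x\left|P\left(\frac{T(\hat\tau-\tau_S)}{\sqrt{n\mathbb V_n}}\le x\,\Big|\,\mathcal S\right)-\Phi(x)\right|\to0\quad\text{in probability},$$
*and $\hat{\mathbb V}\ge\mathbb V_n-o_P(1)$. Hence interval (1) is design-valid.*

Specifically, $\mathbb V_n=\sigma_*^2+\nu^2+o_P(1)$, with $\nu^2$ computed for the outcomes $\epsilon(z)$. The outcome regressions need not be linear.

### 4.3 Matching on the true score

One might expect to do at least as well by matching on $S^*$. Under superpopulation sampling, that matching estimator is centered and asymptotically normal (Abadie and Imbens, 2016, Proposition 1). Under reassignment it behaves differently.

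**Theorem 3.** *Suppose Assumptions 1–3 hold, the score model is correct, and $\operatorname{Var}(Y(1)\mid X,Y(0))$ is bounded away from zero. Estimate the ATE by single nearest neighbor matching with replacement on $S^*$. For every $\alpha\in(0,1)$ and every $\varepsilon>0$, interval (1) satisfies*
$$\liminf_{n\to\infty}P\Big\{P(\tau_S\in\text{interval}\mid\mathcal S)<\varepsilon\Big\}>0.$$
*The conclusion also holds when $X$ consists of an intercept and one bounded covariate with a density and a nonzero coefficient, with Assumption 1(a) dropped.*

With a single covariate, the fitted and true indices produce the same matches. The two continuous covariates in Theorem 2 therefore cannot in general be reduced to one.

### 4.4 Extension to the superpopulation

Let $\hat\Sigma_X$ be the sample covariance matrix of $X$.

**Corollary 1.** *Under the conditions of Theorem 2 for the ATE, add $(\hat B_1-\hat B_0)^\top\hat\Sigma_X(\hat B_1-\hat B_0)$ to $\hat{\mathbb V}$. The resulting interval covers $E[Y(1)-Y(0)]$ with unconditional probability at least $1-\alpha-o(1)$.*

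This is the correction of Hartman et al. (2025), now justified for these matching weights.

## 5 Discussion

Two questions about uncertainty in the weights should be kept apart. The first is whether it must be added to the standard error. Under Theorem 2 it need not be. The second is whether the analysis would remain valid without that uncertainty. Theorem 3 shows that it may not. For design-based inference after matching, the known-score case is not a safe benchmark.

The results have limits. They concern all but a vanishing fraction of populations, and do not cover potential outcomes chosen adversarially after seeing the realized covariates. The dimension is fixed, and the rule must use the covariates only through the score. Finally, Theorem 3 shows that the fraction of poorly covered populations does not vanish, but that fraction may be small.

---

# Appendix

## A1 Preliminaries

Constants $c,C$ may change between uses and may depend on a fixed number $K$. We write $A\lesssim B$ for $|A|\le n^{o(1)}B$, with a nonrandom factor. An event indexed by nonrandom coefficient vectors is *rare* if its probability is $O(n^{-k})$ for every $k$, uniformly over the vectors considered. These vectors always lie within $K/\sqrt n$ of $\beta^*$.

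We use Bernstein's inequality in the following form. A sum of conditionally independent centered terms, bounded by $b$ and with total variance $v$, has absolute value at most $(\sqrt v+b)\log^2n$ outside a rare event.

On the event in (W1), integration by parts gives, for Lipschitz $g$,
$$\Big|\sum_i(1\{Z_i=z\}w_i-t_i)g(\hat s_i)\Big|\le\operatorname{Lip}(g)\,n^{1/2-\kappa}.\tag{A1}$$

Put $\Psi(\beta)=\sum_ir(\beta^\top X_i,Z_i)X_i$, $J_n(\beta)=-\nabla\Psi(\beta)$ and $J=-E[\dot r(S^*,Z)XX^\top]$. With probability tending to one, $J_n\succeq cnI$ on a fixed ball around $\beta^*$. Concavity and a Taylor expansion then give
$$\sqrt n(\hat\beta-\beta^*)=J^{-1}n^{-1/2}\Psi(\beta^*)+o_P(1).\tag{A2}$$

**Lemma A1 (Stability).** *With probability tending to one, the fitted scores are more than $n^{-3}$ apart. Under (W2) there is $A\ge5$ such that, with probability tending to one, every $\beta$ within $n^{-A}$ of $\hat\beta$ gives the same ordering and the same weights.*

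*Proof.* Consider an affine form in the fitted scores of at most four specified units. Normalize it so that its largest coefficient, belonging to unit $i$, is $\pm1$.

Let $E_i$ be the event that the estimate omitting unit $i$ lies in a small fixed ball around $\beta^*$ and that $\sum_{j\ne i}X_jX_j^\top\succeq cnI$. One unit changes $\Psi$ by $O(1)$, so $P(\bigcap_iE_i)\to1$.

On $E_i$, the full estimate exists for every $X_i$ in a fixed ball containing the support, and is within $C/n$ of the estimate omitting $i$. By the implicit function theorem, its derivative in $X_i$ is $O(1/n)$. As $V_i$ moves in the direction $\beta^*_V$, the form therefore has a derivative of constant sign, bounded away from zero.

Given $(U_i,Z_i)$, $V_i$ has a bounded density on a bounded set. Fubini's theorem gives $P(|\text{form}|\le x,\ E_i)\le Cx$.

A union bound over score differences proves the first claim. The forms in (W2) have at most $n^{B+4}$ labeled versions. Moving $\beta$ by $n^{-A}$ changes each by $O(n^{-A})$. A second union bound, with $A=B+5$, completes the proof. ∎

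Set $\eta=n^{-A}$ and let $\tilde\beta$ solve $\Psi(\tilde\beta)=\eta\zeta$, where $\zeta$ is an independent standard normal vector. Barber and Janson (2022) use a perturbation of this kind. Here it is only a proof device.

With probability tending to one, $|\tilde\beta-\hat\beta|\le\eta$. The weights are then unchanged, the integral in (W1) changes by $o(1)$, and the statistics below change by $o(1)$. We may therefore replace $\hat\beta$ by $\tilde\beta$.

When the design has full rank, $\Psi$ is injective. By a change of variables, the conditional subdensity of $\tilde\beta$ given the data is
$$\varphi_\eta(\Psi(\beta))\det J_n(\beta),\tag{A3}$$
where $\varphi_\eta$ is the $N(0,\eta^2I)$ density. Near $\beta^*$ this is at most $n^C$, which yields the following.

**Transfer principle.** An event that is rare at nonrandom $\beta$, for every $K$, has probability $o(1)$ when evaluated at $\tilde\beta$.

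## A2 Proof of Theorem 1

At a coefficient vector $\beta$, write
$$s_i=\beta^\top X_i,\qquad b_i=(2Z_i-1)\{w_i-\omega_{Z_i}(\beta,s_i)\},\qquad R_i=Y_i-m_{Z_i}(\beta,s_i),$$
and $N=n^{-1/2}\sum_ib_iR_i$. Applying (A1) to $m_0$ and $m_1$ gives $\Delta=\Delta^0+N+o_P(1)$. It suffices to prove $E[\Gamma\mid\mathcal S]\to0$ in probability, where
$$\Gamma=e^{\mathrm i\lambda\Delta^0}\big(e^{\mathrm i\lambda N}-e^{-\lambda^2\nu^2/2}\big).$$

### A2.1 Two assignments

Following the two-copy device of Hoeffding (1952), draw a second assignment, seed and perturbation, independently given the population. Mark their quantities with primes. Then
$$E\big|E[\Gamma\mid\mathcal S]\big|^2=E[\Gamma\overline{\Gamma'}].$$
Define
$$\Theta=\Big\{(\beta,\beta'):\ |\beta-\beta^*|,|\beta'-\beta^*|\le \tfrac K{\sqrt n},\quad|\det(\beta_V,\beta'_V)|\ge\tfrac1{K\sqrt n}\Big\}.$$
By (A2), overlap and $r(s,1)>r(s,0)$, the vector $\sqrt n(\tilde\beta'-\tilde\beta)$ has a nonsingular normal limit. Since $\beta^*_V\ne0$, $\sqrt n\det(\tilde\beta_V,\tilde\beta'_V)$ has a nondegenerate normal limit. Hence
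$$\lim_{K\to\infty}\limsup_nP\{(\tilde\beta,\tilde\beta')\notin\Theta\}=0.\tag{A4}$$

Fix $K$. Let $\mathbb Q$ be the measure
$$1_\Theta\,\det(nJ)^2\,\varphi_\eta(\Psi(\beta))\,\varphi_\eta(\Psi'(\beta'))\;d\beta\,d\beta'\,dP.\tag{A5}$$
Outside a rare event, the two determinants arising from (A3) equal $\det(nJ)(1+O(n^{-1/4}))$. Both (A5) and the actual joint law on $\Theta$ have density at most $n^C$. They are therefore within $o(1)$ in total variation.

In particular, rare events have $\mathbb Q$-measure $o(1)$, as do events of actual probability $o(1)$. We discard such sets without further comment. By (A4), it remains to show that $\int\Gamma\overline{\Gamma'}\,d\mathbb Q\to0$.

Unless $\mathbb Q$ is named, the probability calculations below are under $P$, with $(\beta,\beta')\in\Theta$ fixed.

### A2.2 An exact permutation symmetry

Set
$$\delta=\kappa/5<1/10,\qquad H=n^{-1/2-\delta},\qquad h=H/\lceil n^{2\delta}\rceil,\qquad\rho=n^{-\delta}.$$
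Divide the line into *wide bins* of length $H$, and these into *fine bins* of length $h$. Shift the whole grid by an independent variable $\vartheta$, uniform on $[0,h)$. We condition on $\vartheta$ except where stated.

Choose $x_*=(0,v_*,0)$ with $\beta^\top x_*=1$ and $\beta'^\top x_*=0$. On $\Theta$, $c\le|x_*|\le C\sqrt n$. Let $c_i$ be the left endpoint of the wide bin containing $s_i$, and put
$$X_i^\circ=X_i-(s_i-c_i)x_*.$$
Then
$$|X_i-X_i^\circ|\le Cn^{-\delta},\qquad\beta^\top X_i^\circ=c_i,\qquad\beta'^\top X_i^\circ=s_i'.\tag{A6}$$

We next extract a uniform component, as in the splitting technique of Nummelin (1978). Let $q(x,z,z')$ be the density of $(V,Z,Z')$ given $U$. Call unit $i$ *good*, and set $G_i=1$, independently with probability
$$\frac{\operatorname*{ess\,inf}_{0\le y<H}q(X_i^\circ+yx_*,Z_i,Z_i')}{q(X_i,Z_i,Z_i')}.$$
The density $q$ is bounded and is Lipschitz in $v$ on a bounded convex set. The boundary layer of that set of width $Cn^{-\delta}$ has area $O(n^{-\delta})$. Thus $P(G_i=0)\le Cn^{-\delta}$.

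Write $O_i=(X_i^\circ,Z_i',\xi_i)$. The construction has two consequences.

- Given $G_i=1$, $Z_i$ and $O_i$, the score $s_i$ is uniform on its wide bin.
- Given $G_i=1$, $Z_i$ and $X_i^\circ$, each value of $Z_i'$ has probability at least $c$, by overlap.

Within each wide bin and each arm of $Z$, pair the good units in label order, leaving at most one over. Declare each pair a *reserve pair* by an independent coin with success probability $\rho$. Call the other good units *active*. A *cell* is the set of active units sharing a fine bin and a value of $Z$.

The index has a bounded density and a bounded range. Hence
$$\#\{\text{inactive units}\}\lesssim n^{1-\delta},\qquad\max\text{ cell size}\lesssim n^{1/2-3\delta},\tag{A7}$$
and $O(n^{1/2+3\delta})$ fine bins are occupied.

Let $\mathcal G$ be generated by:

- the grid, the seeds, the coins and all $(O_i,Z_i,G_i)$;
- the scores of units that are not good;
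- the membership of each cell;
- the unordered scores in each cell and in each reserve pair.

What remains is the allocation $\pi$ of scores within cells and the orientation of each reserve pair. Under $P$, given $\mathcal G$, these are independent and uniform. Both sorted lists, all second-assignment weights, $\nu$ and $\nu'$ are $\mathcal G$-measurable.

Extend $\mathbb Q$ by these same auxiliary randomizations. Its density in (A5) does not involve them.

### A2.3 The symmetry survives fitting

**Lemma A2.** *Under $\mathbb Q$, the total variation distance between the conditional law of $\pi$ given $(\beta,\beta',\mathcal G)$ and the uniform law tends to zero in measure.*

*Proof.* We show that the reserve pairs smooth the estimating equations on a larger scale than the one on which $\pi$ moves them.

**Step 1: The conditional law.** Write $r_i=r(s_i,Z_i)$ and $r_i'=r(s_i',Z_i')$. Then
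$$\Psi=\sum_ir_iX_i^\circ+x_*\sum_ir_i(s_i-c_i),\qquad\Psi'=\sum_ir_i'X_i^\circ+x_*\sum_ir_i'(s_i-c_i).$$
Apart from $\mathcal G$-measurable terms, these depend only on
$$Q=H^{-1}\Big(\sum_ir_iX_i^\circ,\ \sum_ir_i's_i\Big).$$
Exchanging the scores of two units in the same wide bin and arm changes $Q$ by $-d_{ij}$, where
$$d_{ij}=H^{-1}\big((r_i-r_j)(X_i^\circ-X_j^\circ),\ (r_i'-r_j')(s_i-s_j)\big).$$
This vector lies in the $(d-1)$-dimensional space $\mathcal L\times\mathbb R$, where $\mathcal L=\{x:x_1=0,\ \beta^\top x=0\}$. Its norm is at most $C$, and at most $Ch/H$ within a cell. Thus
$$Q=E[Q\mid\mathcal G]+Q_c(\pi)+Q_r,\qquad Q_r=\tfrac12\sum_{\text{reserve}}d_{ij}.$$
Given $\mathcal G$, $Q_r$ is a sum of fixed vectors with independent random signs, and $Q_c(\pi)$ is centered. Reveal $\pi$ one unit at a time and apply Azuma's inequality. For all but a superpolynomially small fraction of allocations,
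$$|Q_c(\pi)|\lesssim n^{1/2-2\delta},\tag{A8}$$
which is of smaller order than $\varsigma:=\sqrt{\rho n}$.

The map $(a_1,a_2)\mapsto(a_1,a_2x_*)$ has singular values between $c$ and $C\sqrt n$. Complete the square in (A5). Given $\mathcal G$, the density is proportional to $\gamma(x-Q_c-Q_r)$. Here $x\in\mathcal L\times\mathbb R$ is $\mathcal G$-measurable, and $\gamma$ is a centered Gaussian density with covariance eigenvalues in $[n^{-C_0},1]$. Moreover,
$$|x-Q_c-Q_r|\le C|(\Psi,\Psi')|/H\le1\tag{A9}$$
outside a set of $\mathbb Q$-measure $o(1)$.

Summing over orientations, the conditional $\mathbb Q$-probability of $\pi$ is proportional to
$$p(x-Q_c(\pi)),\qquad p(y)=E[\gamma(y-Q_r)\mid\mathcal G].\tag{A10}$$

**Step 2: A Fourier bound.** We claim that, outside a rare $\mathcal G$-measurable event,
$$\sum_{\text{reserve}}\sin^2(\theta^\top d_{ij}/2)\ge c\varsigma^2\min(|\theta|^2,1)\quad\text{for all }\theta\in\mathcal L\times\mathbb R,\ |\theta|\le n^{C_0+1}.\tag{A11}$$

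Condition on all wide bins, $Z_i$ and $G_i$. The pairs are then fixed and independent. Fix $\theta=(\theta_1,\theta_2)$ and a pair $(i,j)$. As a function of the uniform variable $(s_i-c_i)/H$, with $O_i,O_j,s_j$ fixed, the phase $\theta^\top d_{ij}$ has derivative
$$\dot r(s_i,Z_i)\,\theta_1^\top(X_i^\circ-X_j^\circ)+\theta_2(r_i'-r_j').$$

We have $|s_i'-s_j'|=O(n^{-1/2})$. So $r_i'-r_j'\ge c$ when $(Z_i',Z_j')=(1,0)$, and $r_i'-r_j'\le-c$ when it is $(0,1)$. Given $X_i^\circ$ and $X_j^\circ$, with probability at least $c$ we get the one of these two values for which the two terms do not have opposite signs. The derivative then has constant sign and magnitude between $c\Lambda$ and $C\Lambda$, where
$$\Lambda=|\theta_1^\top(X_i^\circ-X_j^\circ)|+|\theta_2|\le C|\theta|.$$
Changing variables to the phase gives
$$E\sin^2(\theta^\top d_{ij}/2)\ge cE\min(\Lambda^2,1)\ge c\min(|\theta|^2,1)\,E\Lambda^2/|\theta|^2.$$

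Now $E\Lambda^2\ge\theta_2^2+2\operatorname{Var}(\theta_1^\top X_i^\circ\mid c_i,Z_i,G_i=1)$. By (A6) and the bound on $P(G_i=0)$, unconditionally,
$$E\big[G_i\operatorname{Var}(\theta_1^\top X_i^\circ\mid c_i,Z_i,G_i=1)\big]\ge E\operatorname{Var}(\theta_1^\top X\mid S_\beta,Z)-Cn^{-\delta}|\theta_1|^2.$$
The vector $\theta_1$ is orthogonal to $\beta$ and to the intercept direction. Assumption 3 and continuity in $\beta$ therefore bound the right side below by $c|\theta_1|^2$.

Apply Hoeffding's inequality to the entries of these conditional covariance matrices, and note that $o(n)$ units are unpaired. This gives $\sum_{\text{pairs}}E\Lambda^2\ge cn|\theta|^2$ for all $\theta$, outside a rare event.

The sum in (A11) thus has conditional mean at least $c\varsigma^2\min(|\theta|^2,1)$. Its terms are independent and at most $C\min(|\theta|^2,1)$. Chernoff's bound gives failure probability $e^{-c\varsigma^2}$ at each $\theta$. A net of mesh $n^{-2}$, which has polynomial size, handles all $|\theta|$ above a small constant. Smaller $\theta$ follow by scaling, since $\sin^2y\asymp y^2$ near zero. This proves (A11).

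**Step 3: A local limit.** There are at most $\varsigma^2$ reserve pairs outside a rare event. With (A11), this puts the eigenvalues of $\Sigma=\operatorname{Cov}(Q_r\mid\mathcal G)/\varsigma^2$ in $[c,C]$.

The Fourier transform of $p$ is $\hat\gamma(\theta)\prod_{\text{reserve}}\cos(\theta^\top d_{ij}/2)$. We bound it on three ranges.

- For bounded $\varsigma|\theta|$, it equals $\exp(-\varsigma^2\theta^\top\Sigma\theta/2)+o(1)$.
- For $|\theta|\le n^{C_0+1}$, (A11) bounds it by $\exp\{-c\varsigma^2\min(|\theta|^2,1)\}$.
- For larger $|\theta|$, the integral of $\hat\gamma$ is superpolynomially small.

Fourier inversion gives, uniformly on the events retained,
$$\sup_y\big|\varsigma^{d-1}p(\varsigma y)-\phi_\Sigma(y)\big|=o(1),\tag{A12}$$
where $\phi_\Sigma$ is the $N(0,\Sigma)$ density.

**Step 4: The point $x$ is not in the tail.** Under $P$, the orientations of all pairs are independent and uniform, so $\sum_{\text{all pairs}}d_{ij}\lesssim\sqrt n$. Under $\mathbb Q$, the reserve coins remain independent given the data and the pairs. Over those coins, $Q_r$ has mean $\lesssim\rho\sqrt n=o(\varsigma)$ and variance at most $C\varsigma^2$. Chebyshev's inequality, (A8) and (A9) yield
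$$\mathbb Q(|x|>K'\varsigma)\le C/K'^2+o(1).$$

Suppose $|x|\le K'\varsigma$. By (A12), the ratio $p(x-Q_c(\pi))/p(x)$ is bounded by a constant depending on $K'$. By (A8), it tends to one for all but a vanishing fraction of allocations. The law (A10) is therefore within $o(1)$ of uniform. Letting $K'\to\infty$ proves the lemma. ∎

### A2.4 Only $N$ responds to the permutation

Replace $X_i$ by $X_i^\circ$ in $\Delta^0$. The resulting differences are independent and bounded. By (A6) and Assumptions 1(c) and 3, their second moment is $O(n^{-\delta})$. Their sum is within $\lesssim n^{(1-\delta)/2}$ of its mean. Thus $\Delta^0$ is within $o(1)$ of a $\mathcal G$-measurable variable. The same holds for $\Delta^{0\prime}$.

For $N'$, put $k_i=y_{Z_i'}(X_i,\xi_i)-y_{Z_i'}(X_i^\circ,\xi_i)$, so that $Ek_i^2\le Cn^{-\delta}$. Condition on all $(s_i',Z_i')$ and the second seed, which fixes the $b_i'$. Since $\sum_iE[k_i^2\mid s_i',Z_i']\lesssim n^{1-\delta}$, Bernstein's inequality gives
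$$\sum_ib_i'\big(k_i-E[k_i\mid s_i',Z_i']\big)\lesssim n^{(1-\delta)/2}.$$
The rest of $\sqrt nN'$ is $\mathcal G$-measurable. We conclude that
$$e^{\mathrm i\lambda\Delta^0}\,\overline{\Gamma'}=\Xi+o(1)\tag{A13}$$
in $\mathbb Q$-measure, for a bounded $(\beta,\beta',\mathcal G)$-measurable variable $\Xi$.

### A2.5 $N$ is asymptotically a permutation statistic

Let $\mathcal F$ be generated by all $(s_i,Z_i,G_i)$, the grid, the coins and the first seed. Put
$$Y_i^\circ=y_{Z_i}(X_i^\circ,\xi_i),\qquad m_i^\circ=E[Y_i^\circ\mid c_i,Z_i,G_i=1],\qquad R_i^\circ=G_i(Y_i^\circ-m_i^\circ).$$
The $R_i^\circ$ are $\mathcal G$-measurable. Given $\mathcal F$, they are independent, centered, and identically distributed within cells.

The difference $R_i-R_i^\circ$ is the variable $G_i(Y_i-Y_i^\circ)+(1-G_i)(Y_i-m_i^\circ)$ centered given $(s_i,Z_i)$. Its second moment is therefore $O(n^{-\delta})$. Conditioning on all $(s_i,Z_i)$ and the seed, as in Section A2.4, we obtain
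$$\sum_ib_i(R_i-R_i^\circ)\lesssim n^{(1-\delta)/2}.\tag{A14}$$

For an active unit, let $\bar b_i$ be the mean of $b$ in its cell. For any other unit, let $\bar b_i=b_i$. We claim that
$$\sum_i|\bar b_i|\lesssim n^{1-\delta}.\tag{A15}$$
By (A7), it suffices to bound the sum, over fine bins $I$ and arms $z$, of the absolute values of
$$\sum_{s_i\in I}(1\{Z_i=z\}w_i-t_i)-\sum_{s_i\in I}\big(1\{Z_i=z\}\omega_z(\beta,s_i)-t_i\big).$$

The first sum is an increment of $D_z$. Averaged over $\vartheta$, these increments have total absolute value at most $2h^{-1}\int|D_z|\le Cn^{1-2\delta}$. Under $\mathbb Q$, $\vartheta$ is independent of the data, so Markov's inequality applies.

The second sum has independent centered terms given the scores. By Bernstein's inequality and Cauchy–Schwarz, these sums have total absolute value $\lesssim(n\cdot n^{1/2+3\delta})^{1/2}\le n^{1-\delta}$. This proves (A15).

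The $\bar b_i$ are $\mathcal F$-measurable, so (A15) gives $\sum_i\bar b_iR_i^\circ\lesssim n^{(1-\delta)/2}$. With (A14),
$$N=N^\circ+o(1),\qquad N^\circ=n^{-1/2}\sum_{\text{cells }I}\ \sum_{i\in I}(b_i-\bar b_i)R_i^\circ.\tag{A16}$$

Within a cell, $b_i$ travels with the score and $R_i^\circ$ stays with the unit. Under uniform $\pi$, the cell sums are independent, centered and $\lesssim n^{1/2-3\delta}$. The variance of $N^\circ$ is
$$v=\frac1n\sum_I\hat\sigma_I^2\sum_{i\in I}(b_i-\bar b_i)^2,$$
where $\hat\sigma_I^2$ is the unbiased sample variance of $R^\circ$ in cell $I$. Singletons contribute zero. Since $v\lesssim1$, the third-moment bound for characteristic functions gives
$$E[e^{\mathrm i\lambda N^\circ}\mid\mathcal G]-e^{-\lambda^2v/2}\lesssim n^{-3\delta}.\tag{A17}$$

It remains to identify $v$. Given $\mathcal F$, the $\hat\sigma_I^2$ are independent and bounded, with mean $E[R_i^{\circ2}\mid\mathcal F]$ for $i\in I$. Bernstein's inequality, (A7) and (A15) give
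$$v=n^{-1}\sum_ib_i^2E[R_i^{\circ2}\mid\mathcal F]+o(1).$$
The variables $|E[R_i^{\circ2}\mid\mathcal F]-\sigma^2_{Z_i}(\beta,s_i)|$ are independent and bounded. Their mean is $O(n^{-\delta/2})$, because $P(G_i=0)$ and $E(R_i-R_i^\circ)^2$ are $O(n^{-\delta})$. Hence $v=\nu^2+o(1)$.

By Lemma A2, the left side of (A17) remains $o(1)$ when the conditional expectation is taken under $\mathbb Q$. Combining this with (A13) and (A16),
$$\int\Gamma\overline{\Gamma'}\,d\mathbb Q=\int\Xi\,\big(e^{\mathrm i\lambda N^\circ}-e^{-\lambda^2\nu^2/2}\big)\,d\mathbb Q+o(1)=o(1).$$
This proves Theorem 1. ∎

## A3 Proofs of Theorem 2 and Corollary 1

### A3.1 Reduction to residual outcomes

Let $\phi$ be a polynomial of degree at most two in $(X,Y)$. Let $\bar\phi_z(\beta,s)$ be its mean given $S_\beta=s$ and $Z=z$. At nonrandom $\beta$, the weights are fixed given all $(s_i,Z_i)$ and the seed. Bernstein's inequality and the transfer principle give, with probability tending to one,
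$$n^{-1}\sum_{Z_i=z}w_i^j\{\phi_i-\bar\phi_z(\hat\beta,\hat s_i)\}\lesssim n^{-1/2}\qquad(j=1,2).\tag{A18}$$
For bounded Lipschitz $g(\beta,s)$, (A1) and (A2) give
$$n^{-1}\sum_{Z_i=z}w_i\,g(\hat\beta,\hat s_i)=E[t\,g(\beta^*,S^*)]+O_P(n^{-1/2}).\tag{A19}$$

Under a correct model, $Z$ is independent of $(X,\xi)$ given $S^*$. Hence $E[t\bar\phi_z(\beta^*,S^*)]=E[t\phi(X,Y(z))]$. It follows that $\hat B_z-B_z\lesssim n^{-1/2}$. The covariate imbalance $\iota_z=T^{-1}\sum_{Z_i=z}w_iX_i-\bar X_t$ is also $\lesssim n^{-1/2}$.

The normal equation for the intercept reads
$$\bar X_t^\top\hat B_z=T^{-1}\sum_{Z_i=z}w_iY_i-\iota_z^\top\hat B_z.$$
Replacing $\hat B_z$ by $B_z$ on the right costs $\lesssim n^{-1}$. So $T(\hat\tau-\tau_S)/\sqrt n$ equals, up to $o_P(1)$, the statistic $\Delta$ computed for the outcomes $\epsilon(z)$.

These outcomes satisfy Assumptions 1(c) and 3. For the rest of this section, $m_z$, $\sigma_z^2$, $\chi_\beta$ and $\nu$ refer to them.

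### A3.2 The limit distribution

We have $E[1\{Z=z\}(\epsilon(z)-m_z)\mid S_\beta]=0$. The mean of $\chi_\beta$ is therefore unchanged if $F(S_\beta)$ replaces $p_1$ in forming $\omega_z$. After this replacement, $\chi_\beta$ becomes $(Z-F(S_\beta))a_\beta$. Here $a_\beta$ is $a$ with $F(S_\beta)$ in place of $e$ and $\epsilon(z)-m_z(\beta,S_\beta)$ in place of $\tilde\epsilon(z)$.

Since $a_\beta$ is Lipschitz in $\beta$,
$$E\chi_\beta=E[\{F(S^*)-F(S_\beta)\}a_\beta]=-\mu^\top(\beta-\beta^*)+O(|\beta-\beta^*|^2),$$
where $\mu=E[F'(S^*)aX]=E[(Z-e)a\,r(S^*,Z)X]$.

A bounded class that is Lipschitz in a Euclidean parameter is Donsker, so its empirical process is asymptotically equicontinuous (van der Vaart, 1998, Example 19.7 and Lemma 19.24). With (A2), this gives
$$\Delta^0=n^{-1/2}\sum_i\big\{(Z_i-e_i)a_i-r(S_i^*,Z_i)\,\mu^\top J^{-1}X_i\big\}+o_P(1).$$
Given $\mathcal S$, the summands are independent, bounded and centered. The information identity $J=E[r^2XX^\top]$ shows that their average conditional variance tends to $\sigma_*^2$.

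For bounded Lipschitz $g$, expand the square and use (A19) to get
$$n^{-1}\sum_{Z_i=z}w_i^2g=n^{-1}\sum_{Z_i=z}b_i^2g+E[p_z\omega_z^2g]+o_P(1),\tag{A20}$$
with the expectation taken at $(\beta^*,S^*)$. Take $g=\sigma_z^2$. Replacing its first argument $\hat\beta$ by $\beta^*$ costs $o_P(1)$. Thus (W3) gives $\nu^2=\bar\nu_n^2+o_P(1)$ for a nonrandom $\bar\nu_n^2\ge0$.

Put $\mathbb V_n=\sigma_*^2+\bar\nu_n^2$. Theorem 1 with $\lambda_n=\lambda/\sqrt{\mathbb V_n}$ and Lindeberg's theorem give
$$E\big[e^{\mathrm i\lambda\Delta/\sqrt{\mathbb V_n}}\mid\mathcal S\big]\to e^{-\lambda^2/2}\quad\text{in probability, for every }\lambda.$$
The continuity theorem, applied along subsequences, yields the stated convergence of distribution functions.

### A3.3 The variance estimate

By (A18) and the rate for $\hat B_z$, each $\hat\epsilon_i^2$ in (1) can be replaced by $(\sigma_{Z_i}^2+m_{Z_i}^2)(\hat\beta,\hat s_i)$ at a total cost of $o_P(1)$.

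For the ATE, (A20) then gives
$$\hat{\mathbb V}\ge\nu^2+E\Big[\frac{\epsilon(1)^2}e+\frac{\epsilon(0)^2}{1-e}\Big]-o_P(1).$$
The expectation equals
$$E\Big[e(1-e)\Big(\frac{\epsilon(1)}e+\frac{\epsilon(0)}{1-e}\Big)^2\Big]+E\big[(\epsilon(1)-\epsilon(0))^2\big].$$
Centering given $S^*$ shows that the first term is at least $E[e(1-e)a^2]\ge\sigma_*^2$. Therefore
$$\hat{\mathbb V}\ge\mathbb V_n+E\big[(\epsilon(1)-\epsilon(0))^2\big]-o_P(1).\tag{A21}$$

For the ATT, (A19) and (A20) give
$$\hat{\mathbb V}\ge\nu^2+E\Big[\Big(e+\frac{e^2}{1-e}\Big)\epsilon(0)^2\Big]-o_P(1).$$
This expectation is $E[e\,\epsilon(0)^2/(1-e)]\ge E[e(1-e)a^2]\ge\sigma_*^2$.

An event of probability $o(1)$ has conditional probability $o_P(1)$ given $\mathcal S$. Design validity follows, which proves Theorem 2. ∎

For Corollary 1, the variable $\sqrt n(\tau_S-E[Y(1)-Y(0)])$ is $\mathcal S$-measurable and asymptotically normal. Its variance is
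$$E\big[(\epsilon(1)-\epsilon(0))^2\big]+\operatorname{Var}\{(B_1-B_0)^\top X\}.$$
By Theorem 2 it is asymptotically independent of $\sqrt n(\hat\tau-\tau_S)/\sqrt{\mathbb V_n}$, so the variances add. Inequality (A21) accounts for the first term, and the correction consistently estimates the second. ∎

## A4 Proof of Proposition 1

The rules in (a) and (b) compare distances, and the rule in (c) reads rounded scores. Thus (W2) holds.

Given the covariates, slabs $\{x:s\le\beta^\top x\le s'\}$ cut out only polynomially many subsets of units. By Hoeffding's inequality, outside a rare event every such subset of size $k$ has $|\sum(Z_i-e(X_i))|\le\sqrt k\log n$.

Put $k_n=\lceil\log^3n\rceil$. Every block of at least $k_n$ consecutive units then contains at least $M$ units from each arm. Call such a list *mixed*. If $\sup e<1/2$, every such block also contains more controls than treated units.

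**Condition (W1).** In (a), every match lies within $k_n$ positions.

In (b) and (c), no pair straddles a control that remains unmatched, since that control would have been a strictly better choice. For (c), Lemma A1 ensures that the rounded scores are distinct. A block between successive unmatched controls, or at an end of the list, therefore consists of complete pairs. It has equally many treated and control units, so its length is below $k_n$.

In all three cases, $w_i$ and $|D_z|$ are at most $2k_n+1$. Also, $D_z$ vanishes outside the range of the scores, which is bounded with probability tending to one. This proves (W1).

**Condition (W3).** In (b) and (c), $w_i^2=w_i$, so (W3) follows from (A19).

In (a), regard $\sum_{Z_i=z}w_i^2g(s_i)$ as a function of the $n$ labeled pairs $(s_i,Z_i)$. On mixed lists, $w_i$ depends only on entries within $2k_n$ positions. The function is therefore $Ck_n^3$-Lipschitz in Hamming distance on mixed lists. Extend it to all lists with the same constant. At nonrandom $\beta$, McDiarmid's inequality puts the extension within $\lesssim\sqrt n$ of its mean outside a rare event.

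To compare means across $\beta$, consider the map
$$v\mapsto v+\beta_V^*\,(\beta-\beta^*)^\top x/|\beta_V^*|^2.$$
The $\beta^*$-index of the image is the $\beta$-index of $x$. For each $u$ the map is affine and within $O(|\beta-\beta^*|)$ of the identity. By Assumption 1(a,b), the laws of $(S_\beta,Z)$ and $(S^*,Z)$ are thus within $C|\beta-\beta^*|$ in total variation.

Coupling the units one by one shows that the means at $\beta$ and $\beta^*$ differ by $\lesssim\sqrt n$. The transfer principle gives (W3). ∎

## A5 Proof of Theorem 3

The argument uses Assumption 1(a) only to ensure that $S^*$ has a density, so it covers both cases of the theorem.

The verification of (W1) and Section A3.1 apply directly at the nonrandom vector $\beta^*$. With probability tending to one, $\hat{\mathbb V}\le Cn^{-1}\sum_iw_i^2$, and $\sqrt n(\hat\tau-\tau_S)$ is within one of
$$\Delta=n^{-1/2}\sum_i\big\{(Z_iw_i-1)\epsilon_i(1)-((1-Z_i)w_i-1)\epsilon_i(0)\big\}.$$
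If an arm is empty, set all weights to one.

**The design variance is bounded.** For each arm, count the units lying between the nearest members of that arm on either side of unit $i$. Use the end of the list where there is no such member. Let $K_i\ge1$ be the larger of the two counts. By overlap, $K_i$ has a geometric tail given $\mathcal S$, uniformly in $i$ and $\mathcal S$.

We have $w_i\le K_i$. Changing $Z_i$ alters only the imputed outcomes of the units counted, so it changes $\sqrt n\Delta$ by at most $CK_i$. These bounds and the Efron–Stein inequality give
$$E[w_i^2\mid\mathcal S]\le C,\qquad\operatorname{Var}(\Delta\mid\mathcal S)\le C.\tag{A22}$$

**Many units are persistently underweighted.** Put $W_i=E[Z_iw_i\mid X_1,\dots,X_n]\le C$, and let $c_0$ be the overlap constant. Fix an integer $k$. Call unit $i$ *isolated* if no other score is within $3/n$ of $S_i^*$ and, on each side, exactly $k$ scores lie at distance between $3/n$ and $4/n$.

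Consider a control $j$ positions from an isolated treated unit. It can be matched to that unit only if the first $\max(j,k)$ units on its side are all controls. Hence, for large enough $k$,
$$W_i\le(1-c_0)\Big\{1+2\sum_{j\ge1}(1-c_0)^{\max(j,k)}\Big\}\le1-c_0/2.$$

Let $f_*$ be the density of $S^*$. By Lebesgue differentiation and the Poisson limit,
$$P(i\text{ is isolated})\to\int f_*(s)\,e^{-8f_*(s)}\{f_*(s)^k/k!\}^2\,ds>0.$$
The fraction of isolated units lies in $[0,1]$ and has mean bounded away from zero. So there is $c_1>0$ such that, for large $n$, with probability at least $c_1$,
$$n^{-1}\sum_i(W_i-1)^2\ge c_1.\tag{A23}$$

**The design bias can be arbitrarily large.** Condition on all $(X_i,Y_i(0))$. The bias $E[\Delta\mid\mathcal S]$ is then a constant plus $n^{-1/2}\sum_i(W_i-1)\epsilon_i(1)$. These summands are independent and bounded. On (A23), the variance of the bias is at least some $c_2>0$. By the Berry–Esseen theorem, for every $x>0$,
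$$\liminf_nP\big(|E[\Delta\mid\mathcal S]|>x\big)\ge2c_1\{1-\Phi(x/\sqrt{c_2})\}>0.$$

In such a population, coverage requires either $|\Delta-E[\Delta\mid\mathcal S]|>x/2$ or $1+C(n^{-1}\sum_iw_i^2)^{1/2}>x/2$, apart from an event of conditional probability $o_P(1)$. By (A22), for large $x$ the conditional coverage is at most $C/x^2+o_P(1)$. Choosing $x$ with $C/x^2<\varepsilon$ completes the proof. ∎
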